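# Deterministic Realization of Poisson Sensor Plans for Continuous-Discrete Kalman Filtering: A Sharp Rate Threshold for Scalar Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor use for the Continuous-Discrete Kalman Filter (CD-KF) can be planned by giving each sensor a Poisson rate and optimizing a Riccati equation that bounds the mean covariance. We ask how many measurements a deterministic schedule needs in order to deliver the planned covariance. We treat linear time-varying Gaussian models with scalar-output sensors and piecewise continuous coefficients. Each sensor may run at $\rho$ times its planned rate, up to a bounded deviation in its count.

For every $\rho>1$, we prove that some schedule keeps the filter covariance below a constant multiple of the plan, at all times and in all directions. For $\rho\le1$, no such constant exists. For the smoother we find the exact trade-off: a covariance factor $\gamma$ can always be achieved if $1/\rho+1/\gamma<1$, and cannot always be achieved if $1/\rho+1/\gamma>1$. The constants do not depend on the dimension, the horizon, the dynamics, the number of sensors or the signal-to-noise ratio. These are existence results, and we do not give a polynomial-time algorithm.

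## 1. Introduction

In a linear-Gaussian state-space model (SSM), the posterior covariance depends on when measurements are taken and not on their values. Sensing can therefore be planned in advance. Consider a robot that pays for each reading with battery charge and sensor wear. It needs a list of measurement times that keeps its uncertainty small and never outruns its resources.

Al Ahdab, Leth and Tan (2025) made this problem differentiable. They model measurements as Poisson arrivals, bound the mean covariance of the CD-KF by the solution $\hat\Sigma$ of a Riccati equation, and optimize the rates together with auxiliary states such as energy. A Poisson realization may be far from average, so they then cut time into cells holding about one expected measurement each and measure at the centroids. In their experiments the resulting covariance follows $\hat\Sigma$. Their covariance bound, however, concerns the random schedule, and says nothing about the one that is executed.

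We study whether $\hat\Sigma$ can be delivered by a deterministic schedule that respects the planned counts. The difficulty is that one accurate measurement can change the covariance by an arbitrarily large factor, so rounding is not a small perturbation. For scalar-output sensors, we obtain the following results.

1. **Filtering.** For $0<\delta\le1$, a rate factor $1+\delta$ suffices for $\Sigma(t)\preceq O(\delta^{-3})\hat\Sigma(t)$ at all times. Every sensor's count stays within $O(\delta^{-3})$ of its scaled plan.
2. **Smoothing.** With rate factor $\rho>1$, every covariance factor above $\rho/(\rho-1)$ is attainable with bounded count deviation. This covers the terminal covariance and state-space Gaussian process regression.
3. **Optimality.** No factor below $\rho/(\rho-1)$ can be guaranteed, and no finite factor can be guaranteed for $\rho\le1$. With only one measurement per cell, no finite factor can be guaranteed for $\rho<1/\ln2$.

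## 2. Related Works

**Random sampling in Kalman filtering:** Riccati upper bounds on the mean covariance go back to Sinopoli et al. (2004), and Gupta et al. (2006) used them to choose sensor probabilities. We start from the continuous-discrete version of Al Ahdab et al. (2025). Choe and Han (2026) reproved that bound and added a lower bound on the mean. Calle and Bopardikar (2021) obtained high-probability semidefinite bounds through matrix concentration, which depend on the dimension. These guarantees all concern random schedules.

**Deterministic schedules and subsampling:** Le Ny et al. (2011) approach a relaxed bound by switching arbitrarily fast between continuously operating sensors. Siami et al. (2021) use sparsification to approximate a Gramian at a fixed horizon. Bartel et al. (2023) preserve lower frame bounds with oversampling close to one, for a single frame and a single budget. Cohen, Musco and Pachocki (2016) approximate a growing matrix by online leverage sampling, with logarithmic oversampling.

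**Matrix discrepancy:** Marcus, Spielman and Srivastava (2015) introduced dimension-free rounding of sums of rank-one matrices, and Kyng et al. (2020) gave a variance-sensitive version. Ezeunala and Jiang (2026) made such rounding algorithmic. Akbas and Sra (2026) allow side constraints and treat prefixes with a logarithmic loss. These theorems bound the error by a constant times a leverage or variance parameter. That parameter need not be small here, and a constant-factor loss in the rate would hide the threshold.

We borrow several ideas. The selection argument and the barrier functions come from Marcus et al. (2015). Replacing a higher-rank update by a first-order differential operator is due to Cohen (2016); see Bownik (2024), who also treats simultaneous constraints as diagonal blocks. Freezing the gain follows Sinopoli et al. (2004), and subtracting information inside a Riccati recursion comes from $H^\infty$ filtering (Hassibi et al., 1999). Our addition is a stability-preserving operator that couples a causal Kalman update to a measurement counter and loses arbitrarily little rate. We know of no earlier result that gives the threshold or the trade-off above.

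## 3. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\preceq$ for the Loewner order, $I$ for the identity and $|\cdot|$ for the Euclidean norm. The derivative in direction $E$ is $D_E$. A piecewise continuous function is right-continuous, has left limits, and has finitely many jumps.

## 4. Background: The Poisson Plan

On a horizon $[0,T]$, consider
$$
dx=A(t)x\,dt+\sigma(t)\,dW,\qquad y^s(t)=C_s(t)x(t)+v^s(t),\quad s=1,\dots,S. \tag{1}
$$
The initial state is Gaussian with covariance $\Sigma_0\succ0$. Each measurement has independent Gaussian noise of variance $R_s(t)>0$. Given rates $\lambda_s(t)\ge0$, the *plan* is the solution of
$$
\frac{d\hat\Sigma}{dt}=A\hat\Sigma+\hat\Sigma A^\top+\sigma\sigma^\top-\sum_{s=1}^S\lambda_s\,\hat\Sigma C_s^\top\big(C_s\hat\Sigma C_s^\top+R_s\big)^{-1}C_s\hat\Sigma,\qquad\hat\Sigma(0)=\Sigma_0. \tag{2}
$$
It bounds the mean CD-KF covariance under independent Poisson arrivals (Al Ahdab et al., 2025; Choe and Han, 2026). Our proofs do not use that fact.

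**Assumption 4.1.** Each $C_s(t)$ is a row vector. The functions $A,\sigma,C_s,R_s,1/R_s$ and $\lambda_s$ are piecewise continuous on $[0,T]$.

Both $\hat\Sigma$ and its inverse are bounded above by solutions of linear equations, so $\hat\Sigma$ exists and is positive definite on $[0,T]$.

## 5. The Problem Setup

A *schedule* is a finite set of measurement times for each sensor, fixed in advance. Let $N_s(t)$ count those of sensor $s$ up to time $t$. Let $\Sigma(t)$ be the resulting filter covariance, and let $\Sigma(t\mid T)$ be the smoother covariance of $x(t)$ given all measurements.

Put $\Lambda_s(t)=\int_0^t\lambda_s$. For a rate factor $\rho>0$ and an integer $m\ge1$, the *cells* of sensor $s$ are
$$
\{t\in[0,T]:(i-1)m\le\rho\Lambda_s(t)<im\},\qquad i=1,2,\dots
$$
A schedule is **$(\rho,m)$-admissible** if every sensor measures at most $m$ times in each of its cells.

Extra measurements cannot increase a covariance. We may therefore fill every completed cell to exactly $m$ measurements, which gives
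$$
|N_s(t)-\rho\Lambda_s(t)|\le m\qquad\text{for all }s\text{ and }t. \tag{3}
$$
When the numbers $\Lambda_s(T)$ are integers, the centroid rule of Al Ahdab et al. is $(1,1)$-admissible.

## 6. Deterministic Realization of the Plan

**Theorem 6.1 (Filtering).** *Let $0<\delta\le1$ and $m\ge5000\,\delta^{-3}$. Under Assumption 4.1, there is a $(1+\delta,m)$-admissible schedule such that*
$$
\Sigma(t)\preceq5000\,\delta^{-3}\,\hat\Sigma(t)\qquad\text{for all }t\in[0,T].
$$

**Theorem 6.2 (Smoothing).** *Let $\rho,\gamma>1$ satisfy $\Delta:=1-1/\rho-1/\gamma>0$, and let $m\ge5000\,\Delta^{-3}$. Under Assumption 4.1, there is a $(\rho,m)$-admissible schedule such that*
$$
\Sigma(t\mid T)\preceq\gamma\,\hat\Sigma(t)\qquad\text{for all }t\in[0,T].
$$
*In particular, $\Sigma(T)\preceq\gamma\hat\Sigma(T)$.*

Appendices A–C contain the proofs. The numerical constants are not optimized.

Both proofs build, backward in time, a polynomial in a matrix variable and the cell counters. Its positivity on a lower set certifies that a partial schedule can be completed. We show that the plan stays inside this set by controlling the logarithmic gradient of the polynomial. For the filter, the polynomial uses the gain of the plan. That gain is optimal along the plan, so freezing it has no first-order cost, and this is why any $\delta>0$ suffices.

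The count bound (3) also controls auxiliary dynamics. Fix the control input and any auxiliary states unaffected by measurements, and absorb them into the time dependence. For the remaining auxiliary state and its plan, let
$$
d\xi=f(\xi,t)\,dt+\sum_sg_s(t)\,dN_s,\qquad\frac{d\hat\xi}{dt}=f(\hat\xi,t)+\rho\sum_s\lambda_sg_s(t),\qquad\xi(0)=\hat\xi(0).
$$
Here $f$ is piecewise continuous in $t$ and $L$-Lipschitz in $\xi$, and each $g_s$ is Lipschitz. Put
$$
r=m\,e^{LT}\sum_s\Big(\sup_t|g_s|+\int_0^T|\dot g_s|\Big).
$$

**Corollary 6.3 (Auxiliary Dynamics).** *Let $\sigma$ and $R_s$, but not $A$ or $C_s$, depend on $\xi$. Suppose that moving $\xi$ within distance $r$ of $\hat\xi(t)$ increases $\sigma\sigma^\top$ and $R_s$ by a factor of at most $\beta\ge1$. Compute (2) along $\hat\xi$, under Assumption 4.1. Then the filled schedule from either theorem satisfies $|\xi(t)-\hat\xi(t)|\le r$ for all $t$, and its covariance bound holds with an extra factor $\beta$.*

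*Proof.* Integration by parts and (3) bound $\big|\sum_s\int_0^tg_s\,d(N_s-\rho\Lambda_s)\big|$ by $re^{-LT}$. Grönwall's inequality gives the first claim. Posterior covariances are monotone and homogeneous of degree one in $(\Sigma_0,\sigma\sigma^\top,R_1,\dots,R_S)$, which gives the second. ∎

**Remark 6.4 (Vector outputs).** If sensor $s$ has $q_s$ outputs, both theorems hold with $q_sm$ measurements per cell in place of $m$ (Appendix A). We do not claim that the factor $q_s$ is optimal.

## 7. Limits of Deterministic Schedules

The converse holds even when each sensor has only a total budget, which it may spend at any times.

**Theorem 7.1 (Converse).** *Let $\rho,\gamma>0$ satisfy $1/\rho+1/\gamma>1$, and let $m\ge0$. There are a model and rates satisfying Assumption 4.1, with $A=0$ and $\sigma=0$, such that every schedule with*
$$
N_s(T)\le\rho\Lambda_s(T)+m\quad\text{for all }s
$$
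*violates $\Sigma(T)\preceq\gamma\hat\Sigma(T)$.*

Thus model-independent guarantees exist exactly when $\rho>1$, for both the filter and the smoother. For the smoother, the infimum of the attainable factors is $\rho/(\rho-1)$. The next result shows that near the threshold the cells must hold several measurements.

**Proposition 7.2 (One Measurement per Cell).** *Let $0<\rho<1/\ln2$ and $\gamma>0$. There is a model with one scalar sensor of constant rate, satisfying Assumption 4.1, in which every $(\rho,1)$-admissible schedule violates $\Sigma(T)\preceq\gamma\hat\Sigma(T)$.*

Appendix D contains both proofs. In particular, moving the centroids within their cells cannot give a uniform guarantee, even after all rates are raised by 44%. The examples have very large dimension, so they do not conflict with the good behavior that Al Ahdab et al. observed in small models.

## 8. Conclusion

The Riccati equation (2) was introduced as a bound on an average over random schedules. For scalar sensors it also certifies one deterministic schedule, with hard limits on every count, at any rate overhead greater than zero. For smoothing, the boundary between attainable and unattainable guarantees is $1/\rho+1/\gamma=1$.

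For filtering we have determined the threshold but not the best factor, which lies between $(1+\delta)/\delta$ and $5000\,\delta^{-3}$. The sharp law for vector outputs and an efficient construction also remain open.

## Appendix A. Reduction to a Static Problem

A *static instance* is a function $\phi:[0,\mu_*)\to\mathbb R^d$ that is constant on each of finitely many half-open pieces. Every piece carries a label $b\in\{1,\dots,B\}$, and the pieces with any one label have total length at most $m/\rho$. The planned information solves
$$
\frac{d\hat J}{d\mu}=\frac{\phi\phi^\top}{\hat\nu},\qquad\hat\nu=1+\phi^\top\hat J^{-1}\phi,\qquad\hat J(0)=I. \tag{4}
$$
A *selection* is a finite subset of $[0,\mu_*)$ with at most $m$ points of each label. Its information is
$$
J(\mu)=I+\sum_{\text{selected }\mu'<\mu}\phi(\mu')\phi(\mu')^\top.
$$

**Proposition A.1.** *For every static instance:*

*(a) With the parameters of Theorem 6.2, some selection has $J(\mu_*)\succeq(1/\gamma+\Delta/2)\hat J(\mu_*)$.*

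*(b) With the parameters of Theorem 6.1 and $\rho=1+\delta$, some selection has $J(\mu)\succeq(1+4000\,\delta^{-3})^{-1}\hat J(\mu)$ at the endpoints of all pieces.*

*Proof of Theorems 6.1 and 6.2 from Proposition A.1.* Take a grid $(t_i)$ on $[0,T]$ that contains all cell endpoints and all discontinuities. Write $x(t_i)-\mathbb Ex(t_i)=F_iz$, where the standard Gaussian vector $z$ collects the initial state and the independent noise increments.

For each $(i,s)$, in lexicographic order, create a piece of length $\Lambda_s(t_{i+1})-\Lambda_s(t_i)$ with
$$
\phi=F_i^\top C_s(t_i)^\top/\sqrt{R_s(t_i)}.
$$
Its label is the cell of sensor $s$ that contains $[t_i,t_{i+1})$. Let $\mu^i$ be the total length of the pieces with first index below $i$.

Consider $\tilde\Sigma_i=F_i\hat J(\mu^i)^{-1}F_i^\top$. By (4), one passes from $\tilde\Sigma_i$ to $\tilde\Sigma_{i+1}$ by running each sensor term of (2) in turn with frozen coefficients, and then applying the exact prediction step. The last step holds because no earlier $\phi$ involves the new noise coordinates. This is a consistent one-step scheme for a locally Lipschitz equation. Hence $\tilde\Sigma_i\preceq(1+o(1))\hat\Sigma(t_i)$, uniformly in $i$, as the mesh tends to zero.

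Turn each selected point of piece $(i,s)$ into a measurement by sensor $s$ at $t_i$. The covariance of $x(t_i)$ is then $F_iJ(\mu^i)^{-1}F_i^\top$ given the measurements before $t_i$, and $F_iJ(\mu_*)^{-1}F_i^\top$ given all measurements. Since $\hat J$ is increasing, Proposition A.1 bounds these by multiples of $\tilde\Sigma_i$, with constants strictly smaller than those in the theorems.

For $t\in[t_i,t_{i+1})$ we have $\mathbb E|x(t)-x(t_i)|^2=o(1)$ uniformly, while $\hat\Sigma$ is continuous and uniformly positive definite. Using the estimate of $x(t_i)$ for $x(t)$ therefore proves both bounds on a sufficiently fine grid, with room to spare. Finally, move coinciding measurements to distinct times slightly to the right of $t_i$. They stay in their cells, and the finitely many covariances used above change arbitrarily little. ∎

For Remark 6.4, whiten the output of each sensor at each grid time and rotate it so that $C_s\hat\Sigma C_s^\top$ is diagonal. Along $\hat\Sigma$, the sensor's term in (2) is then the sum of the terms of its $q_s$ rows. The scheme remains consistent if each row is treated as a scalar sensor with its own labels. Reading the whole output whenever one row is selected can only add information.

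## Appendix B. Stable Polynomials and the Kalman Update

### B.1. Safe points

Points $P=(X,y)\in\mathbb S^d\times\mathbb R^B$ are ordered by the Loewner order in $X$ and entrywise in $y$. The *elementary directions* are $(xx^\top,0)$ and the coordinate directions $e_b$ of $y$. They generate the cone $E\succeq0$. We write $\partial_b=D_{e_b}$.

Let $\mathcal P$ be the real span of the polynomials
$$
\det(H+LXL^\top)\prod_{b\in\mathcal I}y_b,
$$
where $H$ is real symmetric of any size, $L$ is real, and $\mathcal I\subseteq\{1,\dots,B\}$. The space $\mathcal P$ is finite-dimensional, and its members are affine along every elementary direction.

A polynomial in symmetric-matrix and scalar variables is *stable* if it has no zero at which all the variables have positive definite imaginary part. We use three standard facts (Brändén, 2007; Marcus et al., 2015).

- **(S1)** Fixing some variables at real values gives a stable or zero polynomial. So does restricting to $P+\sum t_iE_i$ with $P$ real and $E_i\succeq0$. This follows from Hurwitz's theorem.
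- **(S2)** If $V$ is stable and $E\succeq0$, then $V+D_EV$ is stable. Indeed, if $P$ has positive definite imaginary part, the roots of $t\mapsto V(P+tE)$ lie in the open lower half-plane. So $D_EV/V$ is zero or nonreal at $P$.
- **(S3)** If $a_0+a_1t_1+a_2t_2+a_{12}t_1t_2$ is real and stable, then $a_0a_{12}\le a_1a_2$. To see this, solve for $t_2$ and take imaginary parts.

For stable $V\in\mathcal P$, define the *barriers*
$$
\Phi_E=-D_EV/V,\qquad Z=-\nabla_XV/V,\qquad Y_b=-\partial_bV/V.
$$
By (S3) and bilinearity,
$$
D_{E'}\Phi_E=D_E\Phi_{E'}\ge0\qquad\text{for }E,E'\succeq0,\text{ wherever }V\ne0. \tag{5}
$$
Call $P$ **safe** for $V$ if $V(P')>0$ for all $P'\preceq P$.

**Lemma B.1.** *Let $V\in\mathcal P$ be stable and let $E\succeq0$.*

*(i) At a safe point, $D_EV\le0$. Moreover, $U=-\partial_bV$ satisfies $U\ge0$ and $D_EU\le0$ there.*

*(ii) If $P$ is safe and $\Phi_E(P)<1$, then $P+E$ is safe. In particular, the safe set is open.*

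*(iii) If $P$ is a limit of safe points and is not safe, then $V(P)=0$ and $D_EV(P)\le0$.*

*Proof.* (i) Along an elementary direction, $V$ is affine and positive on the backward ray, so its slope is nonpositive. For $U$, use $U(P)=\lim_{t\to\infty}V(P-te_b)/t$.

(ii) Let $P'\preceq P$. By (S1), the roots of $t\mapsto V(P'+tE)$ are real, and by safety they are positive. Their reciprocals sum to $\Phi_E(P')\le\Phi_E(P)<1$. Hence all roots exceed $1$, and $V(P'+E)>0$.

(iii) Let safe points $P_i$ tend to $P$, and let $P'\preceq P$. By (i), $V(P'+P_i-P)\ge V(P_i)$, so $V(P')\ge V(P)\ge0$. If $V(P)$ were positive, $P$ would be safe. The derivative bound follows by continuity. ∎

### B.2. The update polynomial

Fix $\phi,k\in\mathbb R^d$, and write $h=X\phi$ and $\nu=1+\phi^\top X\phi$. For $M=\begin{pmatrix}z&g\\g&w\end{pmatrix}$, set
$$
F(P,M)=(1-w\nu)\,V\!\left(X+zkk^\top+\frac{w\,hh^\top-g(kh^\top+hk^\top)+g^2\nu\,kk^\top}{1-w\nu},\;y\right).
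$$

**Lemma B.2.** *If $V\in\mathcal P$ is stable, then $F$ is a real stable polynomial in $(P,M)$. It is affine along rank-one directions of $M$, and $F(\cdot,M)\in\mathcal P$ for real $M$.*

*Proof.* The matrix argument of $V$ is the Schur complement of the lower $2\times2$ block of
$$
\mathcal M=\begin{pmatrix}X+zkk^\top&h&gk\\h^\top&\nu&1\\gk^\top&1&w\end{pmatrix},
$$
and that block has determinant $w\nu-1$. The sesquilinear form of $\mathcal M$ at $(x,a,a')$ is
$$
(x+a\phi)^*X(x+a\phi)+\begin{pmatrix}k^\top x\\a'\end{pmatrix}^{\!*}M\begin{pmatrix}k^\top x\\a'\end{pmatrix}+|a|^2+2\operatorname{Re}(\bar aa'). \tag{6}
$$
So for $V=\det(H+LXL^\top)$, the Schur determinant formula gives $F=-\det(H'+L'XL'^\top+L''ML''^\top)$ with real constant matrices $H',L',L''$. By linearity, this proves everything except stability.

Let $\operatorname{Im}X\succ0$ and $\operatorname{Im}M\succ0$. Consider a vector $(x,a,a')$ annihilated by the last two rows of $\mathcal M$. The imaginary part of (6) is nonnegative. If it vanishes, then $x=-a\phi$, $k^\top x=0$ and $a'=0$. The last row then gives $a=0$, so the vector is zero.

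Taking $x=0$ shows that the lower block is invertible. Taking $x\neq0$ shows that the Schur complement has positive definite imaginary part. Hence $F\ne0$ when also $\operatorname{Im}y_b>0$ for all $b$. ∎

### B.3. Deciding whether to measure

We represent a measurement $X\mapsto X^+$ by one of two rules.

*Information rule.* Take $k=\phi$ and
$$
X^+=X-\phi\phi^\top,\qquad M_+=M_*=\operatorname{diag}(-1,0),\qquad\alpha=0,\qquad u=\phi.
$$

*Gain rule.* For a fixed gain $k$ and a number $\alpha>0$, take
$$
X^+=(I-k\phi^\top)X(I-k\phi^\top)^\top+kk^\top,\qquad u=\alpha h+\frac k{2\alpha},
$$
$$
M_+=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M_*=\begin{pmatrix}-1/(4\alpha^2)&1/2\\1/2&-\alpha^2\end{pmatrix}.
$$

In both rules, $X^+$ is monotone in $X$, and $-M_*$ and $M_+-M_*$ are positive semidefinite of rank at most one. Substitution gives $F(P,0)=V(P)$, $F(P,M_+)=V(X^+,y)$ and
$$
F(P,M_*)=(1+\alpha^2\nu)V(X_*,y)=(1+\Psi)V(P),
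$$
where
$$
X_*=X-\frac{uu^\top}{1+\alpha^2\nu},\qquad\Psi=\alpha^2\nu+u^\top Zu.
$$
Moreover, $X^+-X_*=\tilde u\tilde u^\top/(1+\alpha^2\nu)$. Here $\tilde u=0$ in the information rule, and $\tilde u=\alpha h-(\alpha\nu+\frac1{2\alpha})k$ in the gain rule.

For a label $b$ and $0<q<1$, define
$$
\mathcal TV=(1-q)F(\cdot,0)+qF(\cdot,M_+)+q\,\partial_bF(\cdot,M_*).
$$
With $\Xi=-\partial_b(\Psi V)/V=\Psi Y_b-\partial_b\Psi$, this reads
$$
\frac{\mathcal TV}{V}=1+q\left(\frac{V(X^+,y)}{V}-1-Y_b-\Xi\right). \tag{7}
$$

**Lemma B.3.** *Let $V\in\mathcal P$ be stable and have a safe point. In the gain rule, assume also that $0$ is safe for $V$ and that $P\succeq0$.*

*(i) $\mathcal TV\in\mathcal P$ is stable or zero.*

*(ii) If $P$ is safe for $\mathcal TV$, then at least one of $P$ and $(X^+,y+e_b)$ is safe for $V$.*

*(iii) If $P$ is safe for $V$, $X^+\preceq X$, and $q\big(1+Y_b(1+\Psi)\big)<1$ at $P$, then $P$ is safe for $\mathcal TV$.*

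*(iv) If $P$ is safe for $V$, then at $P$, for every elementary $E$ and $\theta>0$,*
$$
D_E\Xi\le(1+\theta)\,\Psi\,D_EY_b+(1+1/\theta)\,Y_b\,D_E\Psi. \tag{8}
$$

*Proof.* (i) The polynomial $\mathcal TV$ is the value at $M=M_*$ of
$$
F+(1-q)D_{-M_*}F+qD_{M_+-M_*}F+q\,\partial_bF.
$$
Apply (S2) and (S1).

(ii) Put $P_*=(X_*,y)$, $E_0=(X-X_*,0)$ and $E_1=\big(X^+-X_*,(1+\alpha^2\nu)e_b\big)$. Since $V$ is affine along rank-one directions,
$$
\mathcal TV(P)=V(P_*)+(1-q)D_{E_0}V(P_*)+qD_{E_1}V(P_*). \tag{9}
$$
Call $P$ and $(X^+,y+e_b)$ the successors of $P$, and suppose neither is safe for $V$.

Join $P$ by a segment to a point below it that is safe for $V$, choosing $0$ in the gain rule. Along this segment, $\mathcal TV>0$ and $1+\alpha^2\nu\ge1$. Move upward to the first point at which neither successor is safe. At all earlier points, $P_*$ lies below a safe successor. So at this point $P_*$ is a limit of safe points.

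If $P_*$ is not safe, then (9) is nonpositive by Lemma B.1(iii). If $P_*$ is safe, note that $P_*+E_0$ and $P_*+E_1$ dominate the two successors and so are not safe. Lemma B.1(ii) gives $\Phi_{E_0}(P_*)\ge1$ and $\Phi_{E_1}(P_*)\ge1$, and (9) is again nonpositive. Both cases contradict $\mathcal TV>0$.

(iii) The function $\Psi$ is the barrier of $F$ at $M=0$ in the direction $-M_*$. By (S3), $D_E\Psi\ge0$ for $E\succeq0$, and in particular $\Xi\le\Psi Y_b$. Also $\Psi(P)\ge0$. At any $P'\preceq P$, the term $V(X'^+,y')$ is positive. Thus (7) at $P'$ is at least $1-q\big(1+Y_b(P)(1+\Psi(P))\big)>0$.

(iv) The polynomial $F(P+tE+t_2e_b,-t_1M_*)$ is stable and affine in each of $t,t_1,t_2$. It equals
$$
V\cdot(1-\Psi t_1-Y_bt_2+\Xi t_1t_2),
$$
where $V,\Psi,Y_b,\Xi$ are evaluated at $P+tE$. So $\Psi$, $Y_b$ and $\Xi$ are ratios of affine functions of $t$ with a common denominator. They are therefore affine in $t'=tV(P)/V(P+tE)$, which takes every real value with at most one exception. By (S3), with all quantities now evaluated at $P$,
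$$
\Xi+t'D_E\Xi\le(\Psi+t'D_E\Psi)(Y_b+t'D_EY_b)\qquad\text{for all }t'\in\mathbb R.
$$
Lemma B.1(i) gives $\Xi V=\alpha^2\nu U-D_{uu^\top}U\ge0$. Drop $\Xi$, divide by $t'>0$ and take the infimum over $t'$:
$$
D_E\Xi\le\Psi D_EY_b+Y_bD_E\Psi+2\sqrt{(\Psi D_EY_b)(Y_bD_E\Psi)}.
$$
The arithmetic-geometric mean inequality gives (8). ∎

### B.4. Removing information

For $0<w<1$, define
$$
\mathcal R_wV=F(\cdot,\operatorname{diag}(0,w))=(1-w\nu)V+wD_{hh^\top}V=(1-w\Theta)V,\qquad\Theta=\nu+h^\top Zh.
$$

**Lemma B.4.** *Let $V\in\mathcal P$ be stable. Then $\mathcal R_wV\in\mathcal P$ is stable or zero, and:*

*(i) If $P$ is safe for $V$ and $w\Theta(P)<1$, then $P$ is safe for $\mathcal R_wV$.*

*(ii) If $0$ is safe for $V$ and $P\succeq0$ is safe for $\mathcal R_wV$, then $w\nu<1$ and $\big(X+\frac{w}{1-w\nu}hh^\top,\,y\big)$ is safe for $V$.*

*Proof.* Stability follows from (S1). The function $\Theta$ is a barrier of $F$, so it is monotone by (S3). This gives (i).

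For (ii), the condition "safe for $V$, and $w\Theta<1$" is open and holds at $0$. Suppose it first fails at some point of the segment from $0$ to $P$. Either $w\Theta=1$ there, or Lemma B.1(iii) applies. In both cases $\mathcal R_wV\le0$ at that point, a contradiction. Hence $P$ is safe for $V$ and $wh^\top Zh<1-w\nu$. Now apply Lemma B.1(ii). ∎

## Appendix C. Proof of Proposition A.1

### C.1. The induction

Fix the static instance and subdivide its pieces into steps $[\mu_{j-1},\mu_j)$ of lengths $p_j$, for $j=1,\dots,N$. We will take $\max p_j$ small. Constants in $O(\cdot)$ may depend on the instance and the parameters, but not on the subdivision.

In both parts we specify reference points $\hat P_j=(\hat X_j,\hat y_j)$. The entry $\hat y_{j,b}$ is $\rho'$ times the length of $[0,\mu_j)$ carrying label $b$, for some $\rho'<\rho$. We construct polynomials $V_j\in\mathcal P$ backward and prove the following statement.

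> $V_j$ is stable, $\hat P_j$ is safe for $V_j$, and the barriers of $V_j$ at $\hat P_j$ satisfy $Z\preceq\beta_j\bar Z_j$ and $Y_b\le\beta_j\eta$ for all $b$.

Here $\bar Z_j$ is uniformly bounded and uniformly positive definite, $\beta_N=1$, and $\beta_{j-1}=\beta_j+O(p_j^2)$. Since $\sum p_j^2\to0$, all $\beta_j$ stay arbitrarily close to $1$. The numerical inequalities that close the induction are strict, so it is enough to check them at $\beta_j=1$. We omit $\beta_j$ from the formulas.

The Taylor remainders are uniform for the following reason. By Lemma B.1, the induction hypothesis gives $0<V_j/V_j(\hat P_j)\le1$ at $\hat P_j+E$ for all $E\succeq0$ up to a fixed size. Since $\mathcal P$ is finite-dimensional and the $\hat P_j$ are bounded, the coefficients of $V_j/V_j(\hat P_j)$ are uniformly bounded. Lemma B.1(ii) also shows that $\hat P_{j-1}$ is safe for $V_j$ when $p_j$ is small.

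In step $j$, write $p=p_j$, and let $\phi$ and $b$ be the vector and label of the step. Let $\hat J$ and $\hat\nu$ be the values at $\mu_{j-1}$. Unless stated otherwise, barriers belong to $V_j$ and are evaluated at $\hat P_{j-1}$. We write $\Phi_E^{\rm new}$ for the barrier of $V_{j-1}$ at $\hat P_{j-1}$.

### C.2. Part (a)

Set
$$
c=\frac1\gamma+\frac\Delta2,\qquad\varepsilon=\frac\Delta{12},\qquad\eta=\frac{\varepsilon^2}4,\qquad\rho'=\frac{1+3\varepsilon}{1-c},
$$
$$
\hat X_j=c\hat J(\mu_*)-\hat J(\mu_j),\qquad\bar Z_j=\frac{\hat J(\mu_*)^{-1}}{1-c},\qquad V_N=\det(-X)\prod_b(m+1-y_b).
$$

*Terminal step.* The polynomial $V_N$ is stable. Its safe points are exactly those with $X\prec0$ and all $y_b<m+1$. Since $1-c=1/\rho+6\varepsilon$, we have
$$
\rho'/\rho\le\frac{1+3\varepsilon}{1+6\varepsilon}\le1-2\varepsilon.
$$
Hence $\hat P_N$ is safe, $Z=\bar Z_N$, and $Y_b\le1/(2\varepsilon m)\le\eta$. The last inequality needs only $m\ge3456\,\Delta^{-3}$.

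*Backward step.* Let $V_{j-1}=\mathcal TV_j$, using the information rule with $q=(1+\varepsilon)p/\hat\nu$. For small $p$, Lemma B.3(iii) and (i) give safety and stability. Here $V(X^+,y)/V=1+\Psi$ with $\Psi=\phi^\top Z\phi$. For elementary $E$, equations (7), (4) and (5) give
$$
\begin{aligned}
\Phi_E^{\rm new}&=\Phi_E+q(-D_E\Psi+D_EY_b+D_E\Xi)+O(p^2),\\
\Phi_E(\hat P_j)&=\Phi_E-\frac p{\hat\nu}D_E\Psi+\rho'p\,D_EY_b+O(p^2).
\end{aligned}
$$
Apply (8) with $\theta=\varepsilon$:
$$
\begin{aligned}
\Phi_E^{\rm new}-\Phi_E(\hat P_j)\le{}&\frac p{\hat\nu}\Big[-\varepsilon+\frac{(1+\varepsilon)^2}{\varepsilon}Y_b\Big]D_E\Psi\\
&+p\Big[(1+\varepsilon)\frac{1+(1+\varepsilon)\Psi}{\hat\nu}-\rho'\Big]D_EY_b+O(p^2).
\end{aligned}
$$
Both derivatives are nonnegative. The first bracket is negative because $Y_b\le\varepsilon^2/4$. Since $\hat J(\mu_*)\succeq\hat J$, we have $\Psi\le(\hat\nu-1)/(1-c)$. So the second bracket is at most $(1+\varepsilon)^2/(1-c)-\rho'<0$. Every barrier therefore grows by at most $O(p^2)$, which closes the induction.

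*Selection.* Start at $\hat P_0$ and apply Lemma B.3(ii) in each step. Select $\mu_{j-1}$ whenever the successor $(X^+,y+e_b)$ is chosen. The final point is safe for $V_N$. Its matrix part is $c\hat J(\mu_*)-J(\mu_*)$, and its counters are the numbers of selected points with each label. This proves (a). ∎

### C.3. Part (b)

Set
$$
\varepsilon=\frac\delta{10},\qquad a=1+\varepsilon,\qquad\rho'=1+4\varepsilon,\qquad\zeta=\varepsilon^2,\qquad\eta=\frac{\varepsilon^2}4,\qquad c=\frac{\varepsilon^3}4,
$$
$$
\hat X_j=\hat J(\mu_j)^{-1},\qquad\bar Z_j=\zeta\hat J(\mu_j),\qquad V_N=\prod_b(m+1-y_b).
$$
Since $\hat P_j\succeq0$, the point $0$ is safe whenever $\hat P_j$ is.

*Terminal step.* We have $\rho'/\rho\le1-3\varepsilon$. Hence $\hat P_N$ is safe, $Z=0$, and $Y_b\le1/(3\varepsilon m)\le\eta$.

*Backward step.* Put $\hat h=\hat J^{-1}\phi$. Let $V_{j-1}=\mathcal R_w\mathcal TV_j$, using the gain rule with
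$$
k=\frac{\hat h}{\hat\nu},\qquad\alpha^2=\frac\varepsilon{\hat\nu},\qquad q=ap,\qquad w=c\int_{\mu_{j-1}}^{\mu_j}\frac{d\mu}{\hat\nu(\mu)}=\frac{cp}{\hat\nu}+O(p^2).
$$
Completing the square gives
$$
X^+=X-\frac{hh^\top}\nu+\nu\Big(k-\frac h\nu\Big)\Big(k-\frac h\nu\Big)^{\!\top}. \tag{10}
$$
The last term and its first derivatives vanish at $\hat X_{j-1}$. In particular $X^+\preceq X$ there, so Lemmas B.3 and B.4 give safety and stability for small $p$. Also, $V(X^+,y)/V-1$ agrees with $h^\top Zh/\nu$ to first order at $\hat P_{j-1}$. Therefore
$$
\Phi_E^{\rm new}=\Phi_E+q\Big(-D_E\frac{h^\top Zh}\nu+D_EY_b+D_E\Xi\Big)+wD_E\Theta+O(p^2). \tag{11}
$$

Let $E=(xx^\top,0)$ with $|x|=1$, or let $E$ be a counter direction, in which case set $x=0$. Define
$$
\omega=\phi^\top x,\qquad\chi=x^\top Z\hat h,\qquad H_1=\hat h^\top(D_EZ)\hat h\ge0,\qquad H_2=D_EY_b\ge0.
$$
Then $D_Eh=\omega x$ and $D_E\nu=\omega^2$. At the reference point, $u=\kappa\hat h/\sqrt{\hat\nu}$, where $\kappa=\sqrt\varepsilon+1/(2\sqrt\varepsilon)$ satisfies $\kappa^2\le0.36/\varepsilon$. The induction hypothesis gives $\hat h^\top Z\hat h\le\zeta\hat\nu$ and $\Psi\le\varepsilon+\kappa^2\zeta\le1.36\varepsilon$. Differentiating,
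$$
\begin{aligned}
D_E\Theta&=H_1+2\omega\chi+\omega^2,\\
\hat\nu\,D_E(h^\top Zh/\nu)&\ge H_1+2\omega\chi-\zeta\omega^2,\\
\hat\nu\,D_E\Psi&=\kappa^2H_1+(1+2\varepsilon)\omega\chi+\varepsilon\omega^2.
\end{aligned}
$$
By (4), $\hat X_j-\hat X_{j-1}=-p\hat h\hat h^\top/\hat\nu+O(p^2)$, so
$$
\Phi_E(\hat P_j)=\Phi_E-pH_1/\hat\nu+\rho'pH_2+O(p^2).
$$
Insert these in (11) and apply (8) with $\theta=1$. Writing $r=a-c-a(1+2\varepsilon)Y_b$, we obtain
$$
\begin{aligned}
\Phi_E^{\rm new}-\Phi_E(\hat P_j)\le{}&\frac p{\hat\nu}\big[-\varepsilon+c+2a\kappa^2Y_b\big]H_1+p\big[a(1+2\Psi)-\rho'\big]H_2\\
&+\frac p{\hat\nu}\Big(-2r\omega\chi+(a\zeta+c+2a\varepsilon\eta)\,\omega^2\Big)+O(p^2).
\end{aligned} \tag{12}
$$
Since $\varepsilon\le0.1$, the first bracket is at most $-0.79\varepsilon$. The second is at most $(1+\varepsilon)(1+2.72\varepsilon)-1-4\varepsilon\le-0.008\varepsilon$. Both terms can be dropped. For a counter direction $\omega=0$, so this already gives the required bound.

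For a matrix direction, let $Z_j$ be the barrier matrix of $V_j$ at $\hat P_j$, and put $x'=x-(pr\omega/\hat\nu)\hat h$. Using $Z_j\preceq\zeta\hat J(\mu_j)$, equation (4) and $\hat J\hat h=\phi$,
$$
\Phi_E(\hat P_j)-\frac{2pr}{\hat\nu}\omega\chi=x'^\top Z_jx'+O(p^2)\le\zeta x^\top\hat Jx+\frac p{\hat\nu}\zeta(1-2r)\omega^2+O(p^2).
$$
Thus (12) yields
$$
\Phi_E^{\rm new}\le\zeta x^\top\hat Jx+\frac{p\,\omega^2}{\hat\nu}\big[\zeta(1+a-2r)+c+2a\varepsilon\eta\big]+O(p^2).
$$
Here $1+a-2r=-\varepsilon+2c+2a(1+2\varepsilon)Y_b\le-0.92\varepsilon$. The bracket is therefore at most $(-0.92+0.25+0.55)\varepsilon^3<0$, which closes the induction.

*Selection.* Start at $\hat P_0=(I,0)$. In step $j$, suppose the current point is safe for $V_{j-1}$ and has $X\succ0$ and nonnegative counters. Lemma B.4(ii) gives a point $(X',y)$ that is safe for $\mathcal TV_j$. By the Sherman–Morrison formula,
$$
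X'\succ0,\qquad X'^{-1}=X^{-1}-\frac w{1-w}\phi\phi^\top\preceq X^{-1}-w\phi\phi^\top.
$$
Lemma B.3(ii) then gives a successor that is safe for $V_j$. If it is $(X'^+,y+e_b)$, select $\mu_{j-1}$. In that case (10) shows that $X'^+\succeq(X'^{-1}+\phi\phi^\top)^{-1}$.

Summing these inequalities and using the definition of $w$, the matrix $X_j$ reached after $j$ steps satisfies
$$
0\prec X_j^{-1}\preceq J(\mu_j)-c\big(\hat J(\mu_j)-I\big).
$$
Since $J\succeq I$, we get $(1+1/c)J(\mu_j)\succeq\hat J(\mu_j)$ for every $j$, and $1/c=4000\,\delta^{-3}$. Safety for $V_N$ bounds every counter by $m$. This proves (b). ∎

## Appendix D. Proofs of Theorem 7.1 and Proposition 7.2

### D.1. Theorem 7.1

The state consists of layers, and the uncertainty of each layer acts as measurement noise for the next.

*The model.* The hypothesis says that $\sum_{l\ge0}\rho^{-l}>\gamma$. Choose $\rho_1>\rho$ and $L\ge1$ with $\Gamma:=\sum_{l=0}^L\rho_1^{-l}>\gamma$. Put $b_l=1+4l\tau$, where $\tau>0$ is so small that $b_L\le2$ and
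$$
\theta:=\frac{1/b_L-\tau}\gamma-\tau>\frac1\Gamma.
$$

The static state is $x=(x_0,\dots,x_L)$ with $x_l\in\mathbb R^{n_l}$. The blocks are independent, with prior covariance $I$ for $x_0$ and $I/\tau$ for the others. Choose $n_L,n_{L-1},\dots,n_0$ in this order, with $n_{l-1}$ a multiple of $2^{n_l}$. Writing $\Lambda_l=\tau n_{l-1}$, take them so large that
$$
\frac{n_l}{\tau\Lambda_l}\le\tau,\qquad\rho+\frac m{\Lambda_l}+\sqrt{\frac{2(\rho+m/\Lambda_l)}{\tau n_L}}\le\rho_1\qquad(l=1,\dots,L). \tag{13}
$$

Let $w_{l,1},\dots,w_{l,n_{l-1}}$ list every vector of $\{\pm1\}^{n_l}$ equally often, so that $\sum_jw_{l,j}w_{l,j}^\top=n_{l-1}I$. Set $T=L$. Sensor $l\in\{1,\dots,L\}$ has noise variance $\tau$, and rate $\Lambda_l$ on $[l-1,l)$. On the $j$-th of $n_{l-1}$ equal parts of this window it measures
$$
\ell_{l,j}(x)=x_{l-1,j}+\Lambda_l^{-1/2}w_{l,j}^\top x_l.
$$
Outside the window, its rate and output matrix are zero.

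*The plan.* We claim that the planned covariance of $x_l$ at time $l$ is at most $b_lI$. This holds for $l=0$. Suppose it holds for $l-1$.

At time $l-1$, the block $x_l$ still has its independent prior. By (13), every $\ell_{l,j}$ has planned variance at most $b_{l-1}+\tau$ throughout window $l$. Each part of the window has integrated rate $\tau$. So (2) adds $\ell_{l,j}^2$ to the information form with weight at least $\tau/(b_{l-1}+2\tau)$. Eliminating $x_{l-1}$, the marginal information on $x_l$ is at least
$$
\frac{n_{l-1}/\Lambda_l}{b_{l-1}+(b_{l-1}+2\tau)/\tau}\,I=\frac{I}{b_{l-1}+2\tau+\tau b_{l-1}}\succeq\frac I{b_l}.
$$
This proves the claim, and the same weights give
$$
x^\top\hat\Sigma(T)^{-1}x\ge|x_0|^2+\frac\tau{b_L}\sum_{l,j}\ell_{l,j}(x)^2. \tag{14}
$$

*An arbitrary schedule.* Let $\mathcal I_l$ be the set of indices $j$ measured by sensor $l$, so that $|\mathcal I_l|\le\rho\Lambda_l+m$. Given $x_L$, define the lower blocks recursively by
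$$
x_{l-1,j}=\begin{cases}-\Lambda_l^{-1/2}w_{l,j}^\top x_l,&j\in\mathcal I_l,\\0,&j\notin\mathcal I_l.\end{cases}
$$
Every measured functional vanishes on this $x$, so $x^\top\Sigma(T)^{-1}x\le|x_0|^2+\tau|x|^2$. On the other hand, $\tau\sum_j\ell_{l,j}(x)^2=|x_l|^2-\tau|x_{l-1}|^2$. So (14) is at least $(1/b_L-\tau)|x|^2$.

Suppose that $\Sigma(T)\preceq\gamma\hat\Sigma(T)$. Then $|x_0|^2\ge\theta|x|^2$. Writing $x_l=Q_lx_L$ and $G_l=Q_l^\top Q_l$, this says
$$
G_0\succeq\theta\sum_{l=0}^LG_l. \tag{15}
$$
As $G_L=I$, the matrix $Q_0$ has full column rank, and hence so does every $Q_l$.

Let $\Pi=Q_lG_l^{-1}Q_l^\top$, an orthogonal projection of rank $n_L$. For a uniform sign vector $w$, the quantity $w^\top\Pi w$ has mean $n_L$ and variance at most $2n_L$. By Cauchy–Schwarz and (13),
$$
\operatorname{tr}(G_l^{-1}G_{l-1})=\frac1{\Lambda_l}\sum_{j\in\mathcal I_l}w_{l,j}^\top\Pi w_{l,j}\le\frac{|\mathcal I_l|n_L+\sqrt{2n_L|\mathcal I_l|n_{l-1}}}{\Lambda_l}\le\rho_1n_L.
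$$
Put $d_l=(\det G_l)^{1/n_L}>0$. The arithmetic-geometric mean inequality gives $d_{l-1}\le\rho_1d_l$. Minkowski's determinant inequality and (15) then give
$$
d_0\ge\theta\sum_ld_l\ge\theta\Gamma d_0>d_0,
$$
a contradiction. ∎

### D.2. Proposition 7.2

Put $b=e^{1/\rho}-1$, which exceeds $1$. Take a complete $M$-ary tree of height $L$, with one static scalar state at each node and $\Sigma_0=I$. The sensor has rate $1$ and noise variance $\alpha=M^{-1/2}$, so its cells have length $1/\rho$.

Assign one cell to each edge, working upward from the leaves. In the cell of a child $x'$ with parent $x$, the sensor measures $x'+\alpha x$ until the elapsed time $t$ satisfies $e^t-1=b/2$. For the rest of the cell it measures $x'-\alpha x$. Set $C(T)=0$. We let $M\to\infty$ with $L$ fixed.

We claim that the cells joining a node $x$ of height $l\ge1$ to its children add at least $(1-o(1))b^lx^2$ to the planned information form. At the start of such a cell, that form is at least $gx'^2+x^2$ with $g=(1-o(1))b^{l-1}$. This follows from the prior when $l=1$, and from the prior and induction otherwise.

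Let $\Omega(t)\le1/(\rho\alpha)$ be the total weight added so far in this cell. Since
$$
(x'\pm\alpha x)^2\ge(1-\sqrt\alpha)x'^2-\alpha^{3/2}x^2,
$$
the current information form is at least $(1-o(1))\big[(g+\Omega)x'^2+x^2\big]$. Hence (2) gives
$$
\dot\Omega\ge\Big(\frac{1+o(1)}{g+\Omega}+2\alpha\Big)^{-1}.
$$
The right side increases with $\Omega$, so comparison yields $\dot\Omega(t)\ge(1-o(1))ge^t$ on the cell. Each of the two functionals therefore receives weight at least $(1-o(1))gb/2$. Their squares sum to at least $2\alpha^2x^2$, and summing over the $M$ children proves the claim. The planned variance of the root is thus at most $(1+o(1))b^{-L}$.

A $(\rho,1)$-admissible schedule measures at most one functional on each edge. Give the root the value $1$. Give each child $\pm\alpha$ times the value of its parent, choosing the sign so that the measured functional, if there is one, vanishes. The resulting vector has squared norm $L+1$ and is annihilated by every measurement. By Cauchy–Schwarz, the actual variance of the root is at least $1/(L+1)$.

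Choose $L$ with $b^L>2\gamma(L+1)$, and then take $M$ large. ∎
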